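# Sharp Thresholds for Local Spectral Clustering of Two Thin Density Clusters

Claude

*Autonomous unpublished manuscript*

## 1 Lower bound.

We study the hard case for Personalized PageRank (PPR) introduced by Green, Balakrishnan and Tibshirani [7]. When its clusters are long and thin, we find the exact thresholds for recovery from every seed and from some seed, both for PPR and for the class of all random walk diffusions. Let

$$\mathcal C^{(0)}=\left[-\tfrac\sigma2,\tfrac\sigma2\right]\times[0,\rho],\qquad \mathcal C^{(1)}=\mathcal C^{(0)}-(\sigma,0),\qquad \mathcal C^{(2)}=\mathcal C^{(0)}+(\sigma,0),$$

and let $\mathcal X$ be their union. We write a point as $x=(s,\rho y)$ and call $y\in[0,1]$ its height. For $0<\epsilon<1/3$, let $\mathbb P$ have density

$$f=\frac{1-\epsilon}{2\rho\sigma}\,\omega,\qquad \omega=1\text{ on }\mathcal C^{(1)}\cup\mathcal C^{(2)},\qquad \omega=\theta:=\frac{2\epsilon}{1-\epsilon}\text{ on }\mathcal C^{(0)}. \tag{1}$$

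This is the distribution of [7], normalized so that the middle strip has mass $\epsilon$. Its density clusters are $\mathcal C^{(1)}$ and $\mathcal C^{(2)}$.

Let $X$ consist of $n$ independent draws from $\mathbb P$, and write $\mathcal A[X]=\mathcal A\cap X$. Join two sample points if their distance is at most $r$, where $r\le\sigma/4$. Let $P$ be the transition matrix of simple random walk on this graph, $W=(I+P)/2$ the lazy walk, and $\varpi(u)=\deg(u)/\mathrm{vol}(X)$ its stationary law. The error of a set $S\subseteq X$ is

$$\mathrm{err}(S)=\frac{\mathrm{vol}(S\,\triangle\,\mathcal C^{(1)}[X])}{\mathrm{vol}(\mathcal C^{(1)}[X])}.$$

The empty set has error 1.

### 1.1 Lower bound for PPR and other diffusions.

Fix a seed $v$, and let $h_j(v,u)=W^j(v,u)/\varpi(u)$ be the normalized landing probabilities. A *diffusion* is a score $\sum_j b_jh_j(v,\cdot)$ with summable weights $b_j\ge0$, and its *sweep cuts* are its superlevel sets. PPR has $b_j=\alpha(1-\alpha)^j$ with $\alpha\in(0,1)$, and the algorithm of [7] returns one of its sweep cuts. Heat kernel PageRank [3] and walks of a fixed length are also diffusions.

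Say that $w$ *dominates* $u$ if $h_j(v,w)\ge h_j(v,u)$ for every $j\ge0$. Call $S$ *monotone* if it contains every vertex that dominates one of its members. Every sweep cut of every diffusion is monotone, even if the weights and the level are chosen with knowledge of the clusters.

One number governs recovery. Let $K(s)=2\sqrt{(r^2-s^2)_+}$, regard $\omega$ as a function of $s$ that vanishes for $|s|>3\sigma/2$, and put

$$\begin{gathered}V=\iint K(s-s')\,\omega(s)\omega(s'),\qquad E_{\rm v}=\frac1{24}\iint K(s-s')^3\,\omega(s)\omega(s'),\\ E_{\rm h}=\min_\xi\frac{\theta^2}{2}\iint K(s-s')\big(\xi(s)-\xi(s')\big)^2 .\end{gathered}\tag{2}$$

The minimum is over functions equal to $1$ for $s\le-\sigma/2+r$ and to $-1$ for $s\ge\sigma/2-r$. The *coupling number* $k$ and the time unit $T$ are

$$k=\rho\sqrt{E_{\rm h}/E_{\rm v}},\qquad T=2\rho^2V/E_{\rm v}\asymp\rho^2/r^2. \tag{3}$$

We check in Section 2.2 that

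$$\frac{\sqrt2\,\theta\rho}{\sigma\sqrt{1+\theta^2/2}}\le k\le\frac{\sqrt2\,\theta\rho}{\sigma-2r}. \tag{4}$$

Thus $k\asymp\epsilon\rho/\sigma$, and $k\sim2\sqrt2\,\epsilon\rho/\sigma$ as $\epsilon$ and $r/\sigma$ tend to zero.

Let $k_*=2.3993\ldots$ solve $(k_*/2)\tanh(k_*/2)=1$. Put $\ell(v)=\min\{y(v),1-y(v)\}$ and $\Lambda=\log(\rho/(\epsilon r))$.

**Theorem 1.** *For every $\delta\in(0,1/10)$ there are $c_\delta,C_\delta>0$, depending only on $\delta$, with the following property. Suppose*

$$\frac\rho\sigma\ge\max\{C_\delta,\Lambda^{500}\},\qquad n\ge\frac{\rho\sigma}{\epsilon r^2}\,\Lambda^{500}. \tag{5}$$

*Then with probability at least $1-\exp\{-n\epsilon r^2/(\rho\sigma\Lambda^{401})\}$, the following hold for all seeds $v\in\mathcal C^{(1)}[X]$.*

*(a) (All diffusions.) Every monotone set $S$ has $\mathrm{err}(S)\ge c_\delta$ if $k\ge2\pi+\delta$, or if $k\ge\pi+\delta$ and $\ell(v)\le1/4$. If $k\ge C_\delta$, then*
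$$\mathrm{err}(S)\ge1-\ell(v)-\delta .$$

*(b) (PPR.) For every $\alpha\in(0,1)$, every PPR sweep cut $S$ has $\mathrm{err}(S)\ge c_\delta$ if $k\ge2k_*+\delta$, or if $k\ge k_*+\delta$ and $\ell(v)\le c_\delta$. If $k\ge C_\delta$, then*
$$\mathrm{err}(S)\ge1-\delta .$$

*(c) (Global spectral clustering [13].) If $k\ge\pi+\delta$, every superlevel set of a second right eigenvector of $W$ has error at least $1-\delta$.*

### 1.2 Comparison with upper bounds and earlier work.

The thresholds $\pi$, $2\pi$, $k_*$ and $2k_*$ cannot be lowered. Say that a score *separates* if its minimum on $\mathcal C^{(1)}[X]$ exceeds its maximum on $\mathcal C^{(2)}[X]$. A sweep cut at a level between these values classifies both clusters correctly. Its error comes only from the middle strip, and is $O(\sigma/\rho)$ for bounded $k$.

**Theorem 2.** *Under the assumptions of Theorem 1, and on the same event, the following hold for all $v\in\mathcal C^{(1)}[X]$. Here $t_\delta,a_\delta>0$ depend only on $\delta$.*

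*(a) For $j=\lceil t_\delta T\rceil$, the score $h_j(v,\cdot)$ separates if $k\le\pi-\delta$, or if $k\le2\pi-\delta$ and $\ell(v)\ge1/2-c_\delta$.*

*(b) PPR with $\alpha/(1-\alpha)=a_\delta/T$ separates if $k\le k_*-\delta$, or if $k\le2k_*-\delta$ and $\ell(v)\ge1/2-c_\delta$.*

*(c) If $k\le\pi-\delta$, a second right eigenvector of $W$ separates.*

*(d) If $\pi+\delta\le k\le1/\delta$ and $\ell(v)\le1/2-\delta$, some diffusion has a sweep cut with error at most $1-\ell(v)+\delta$.*

As $\rho/\sigma\to\infty$ under (5), the two theorems give the following picture.

| | Recovery from every seed | Recovery from some seed | Least error as $k\to\infty$ afterwards |
|---|---|---|---|
| PPR | $k<k_*$ | $k<2k_*$ | $1$ |
| All diffusions | $k<\pi$ | $k<2\pi$ | $1-\ell(v)$, for $\ell(v)<1/2$ |

In particular, PPR is strictly weaker here than a walk of fixed length, however $\alpha$ is tuned.

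The closest earlier result is Theorem 1 of [7], which is Theorem 5 in the November 2019 arXiv version. It treats one value of $\alpha$ and a constant fraction of the seeds, and it is informative when $\epsilon\gg(\sigma^2/(r\rho))^{1/4}$, up to a logarithm. The accompanying upper bound needs $\epsilon\ll\sigma r/\rho^2$. Theorems 1 and 2 locate the transition at $\epsilon\asymp\sigma/\rho$ and give its constants.

The authors of [7] suspected that their lower bound persists under the tuning used in their upper bound, and expected it to extend to other spectral methods. Under (5), Theorem 1 confirms this for every tuning, every diffusion and the second eigenvector. We do not treat truncated walks or $p$-Laplacian methods, and we do not determine the threshold at every seed height.

The proof in [7] compares normalized cuts, and that comparison does not detect the transition. The left half of $\mathcal X$ has normalized cut of order $\epsilon^2r/\sigma$, and the lower half has normalized cut of order $r/\rho$. For $\sigma/\rho\ll\epsilon\ll\sqrt{\sigma/\rho}$ the correct cut is much the better of the two, yet every diffusion fails.

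The principle that mixing within a cluster competes with escape from it is due to earlier work; see Nadler and Galun [12]. Guattery and Miller [8] and Zhu, Lattanzi and Mirrokni [14] construct graphs on which spectral partitioning and PPR, respectively, fail. General weightings of landing probabilities were studied for block models in [9, 10]. The diffusion in Theorem 2(d) has increasing weights, as does the inverse PageRank of [10].

### 1.3 Sample complexity.

- The second condition in (5) asks that the expected degree in the middle strip be at least polylogarithmic in $\rho/(\epsilon r)$. There is no upper limit on $n$.
- The first condition holds for large $\rho/\sigma$ whenever $\epsilon$ and $r/\sigma$ are at least fixed powers of $\sigma/\rho$. For large $\rho/\sigma$, this includes the whole range in which the lower bound of [7] is informative.
- The exponent 500 is not optimized, and we do not compute $c_\delta$ or $C_\delta$.

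## 2 Proof of Lower Bound.

The proof has five steps. Theorem 2 will follow from the same estimates.

1. A function of bounded energy is nearly constant across each cluster at each height.
2. Hence the graph behaves like two coupled copies of $[0,1]$.
3. Walks too short for this approximation obey crude Gaussian bounds.
4. For short walks and for long walks, vertices nearer the seed beat vertices nearer the far end, whichever cluster they are in.
5. For the remaining walk lengths, explicit inequalities for the limit give the thresholds.

We rescale so that $\rho=1$, and set

$$M=\Lambda^{10},\qquad \eta=1/\lceil M^{10}\rceil,\qquad\text{so that } r\le\sigma\le M^{-50}.$$

The constants $c,C$ and those in $\lesssim$ and $O(\cdot)$ are universal. The constants $c_\delta,C_\delta$ may change from line to line. A term $o(1)$ tends to zero as $\rho/\sigma\to\infty$, which forces $\Lambda\to\infty$, uniformly in everything except $\delta$. Write $X_c=(\mathcal C^{(1)}\cup\mathcal C^{(2)})[X]$, and let $\varsigma=1$ on the left half of $\mathcal X$ and $\varsigma=-1$ on the right half. All arguments remain valid after the reflection $y\mapsto1-y$.

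### 2.1 Functions of bounded energy.

Partition $\mathcal X$ into a product grid of *cells* with sides in $[r/6,r/3]$, whose grid lines include $s=0,\pm(\sigma/2-r),\pm\sigma/2$. Distinct sample points in equal or touching cells are adjacent. Divide each cell into $\eta^{-2}$ congruent *subcells*. From now on we work on the event that every subcell $q$ contains $(1\pm\eta)n\mathbb P(q)$ points. Lemma 9 bounds its probability.

As in the transport method of García Trillos and Slepčev [5], split each subcell into pieces of equal area, one for each of its sample points. Let $\hat x$ be the sample point assigned to $x$, so that $|\hat x-x|\le\eta r/2$. For $g:X\to\mathbb R$ put $\tilde g(x)=g(\hat x)$.

With $d=nr^2(1-\epsilon)/(2\sigma)$, the sum of $g$ over $X$ is the integral of $\tilde g$ against a density $(1+O(\eta))\,\omega d/r^2$. Therefore

$$\omega(u)d\lesssim\deg(u)\lesssim d,\qquad \deg(\hat x)=\frac d{r^2}\int_{B(x,r)\cap\mathcal X}\omega+O(\eta d),$$

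and $\mathrm{vol}(X)=(1+O(\eta))d^2V/r^4\asymp d^2\sigma/r^2$. The last integral is even in $s$, and does not depend on $y\in[r,1-r]$. So for either half $\mathcal H=\{\varsigma=\pm1\}$ and any bounded $\varphi$,

$$\sum_{u\in\mathcal H[X]}\varpi(u)\varphi(y(u))=\frac12\int_0^1\varphi+O\Big(\eta\sup|\varphi|+\sup_{|y-y'|\le r}|\varphi(y)-\varphi(y')|\Big). \tag{6}$$

Likewise, for $i=1,2$ and every interval $I\subseteq[0,1]$,

$$\frac{\mathrm{vol}\{u\in\mathcal C^{(i)}[X]:y(u)\in I\}}{\mathrm{vol}(\mathcal C^{(1)}[X])}=|I|+O(\eta),\qquad \varpi(\mathcal C^{(0)}[X])\lesssim\theta. \tag{7}$$

Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\varpi)$. Put $\mathcal L=T(I-W)$ and $\mathcal E=\mathcal E(g)=\langle g,\mathcal Lg\rangle$, and define the dual norms $\|g\|_\pm=\|(I+\mathcal L)^{\pm1/2}g\|$. We write $\Delta$ for the increment between two points $x,x'$, and $\omega'=\omega(x')$. Then

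$$\mathcal E=\frac{T}{2\,\mathrm{vol}(X)}\sum_{\rm edges}(\Delta g)^2\asymp\frac1{d^2\sigma}\sum_{\rm edges}(\Delta g)^2.$$

It follows that

$$\sum_{Q,Q'\text{ equal or touching}}\omega_Q\,\omega_{Q'}\operatorname*{avg}_{Q\times Q'}(\Delta\tilde g)^2\lesssim\sigma\mathcal E, \tag{8}$$

$$\iint_{|x-x'|\le(1-\eta)r}\omega\omega'(\Delta\tilde g)^2+\iint_{|x-x'|\le2r}(\omega\wedge\omega')^2(\Delta\tilde g)^2\lesssim\sigma r^4\mathcal E. \tag{9}$$

The first integral in (9) involves only edges. For the second, apply (8) along a chain of boundedly many cells from $x$ to $x'$. If both points lie in clusters, they lie in the same one, and the chain can stay inside it.

We also use the *grid inequality*. For a function on an $m\times m$ grid, $m\ge2$, the squared difference of any two values is at most $C\log m$ times the sum of the squared differences along grid edges. This is the effective resistance bound for the square mesh [2]. By chaining, it extends to rectangles of bounded aspect ratio.

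**Lemma 1.** *For each $g:X\to\mathbb R$ there are $g_1,g_2\in H^1[0,1]$, depending linearly on $g|_{X_c}$, such that*

$$\int\dot g_i^2\lesssim\mathcal E,\qquad \sup|g_i|\lesssim\|g\|_+,\qquad \int(g_1-g_2)^2\lesssim(k^{-2}+\sigma\Lambda)\mathcal E .$$

*Let $\bar g$ equal $g_1(y)$ on the left half and $g_2(y)$ on the right half. For any cell $Q$ in a cluster, each of the following is $\lesssim\sigma\Lambda\mathcal E$:*

$$\operatorname*{avg}_Q(\tilde g-\bar g)^2,\qquad \frac1\sigma\int_{\mathcal X}\omega^2(\tilde g-\bar g)^2,\qquad \|g-\bar g\|^2,\qquad \max_{X_c}|Pg-\bar g|^2 .$$

*Proof (of Lemma 1).* Average the cell means of $\tilde g$ over each row of cells of $\mathcal C^{(i)}$. Let $g_i$ interpolate these averages linearly between row midpoints and be constant near the two ends. A row has $\asymp\sigma/r$ cells, so (8) gives $\int\dot g_i^2\lesssim\mathcal E$. In particular, $g_i$ varies by $O(\sqrt{r\mathcal E})$ over a distance $r$.

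The grid inequality on a block of height $\asymp\sigma$, together with (8), gives the bound on $Q$. Integrating it gives $\int g_i^2\lesssim\|g\|_+^2$, and hence the bound on $\sup|g_i|$.

Join each cell of the middle strip to $\mathcal C^{(i)}$ along its row. By Cauchy–Schwarz and (8), for both $i=1$ and $i=2$,

$$\theta^2\int_{\mathcal C^{(0)}}(\tilde g-g_i)^2\lesssim(\sigma^3+\theta^2\sigma^2\Lambda)\mathcal E.$$

Since $k\asymp\theta/\sigma$, this bounds both $\int(g_1-g_2)^2$ and $\int\omega^2(\tilde g-\bar g)^2$ as claimed.

Next, $\mathrm{vol}(X)\|g-\bar g\|^2$ is the sum of $(g-\bar g)^2(u)$ over ordered edges $(u,u')$. Each $u$ has $O(\omega(u)d)$ neighbors with $\omega(u')\le\omega(u)$, so the integral just bounded controls these edges. On the other edges $u'\in X_c$, and we use

$$(g-\bar g)^2(u)\lesssim(\Delta g)^2+(g-\bar g)^2(u')+r\mathcal E.$$

After summing and dividing by $\mathrm{vol}(X)$, each term is $\lesssim\sigma\Lambda\mathcal E$.

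Finally, if $u\in X_c$ lies in the cell $Q$, then by (9)

$$\Big|Pg(u)-\operatorname*{avg}_Q\tilde g\Big|\lesssim r^{-4}\int_Q\int_{|x'-x|\le2r}\omega'|\Delta\tilde g|\lesssim\sqrt{\sigma\mathcal E}.\qquad\square$$

### 2.2 The two-layer limit.

We first describe the minimizer $\xi$ in (2). Put $s_0=\sigma/2-r$, and run a walk on $\mathbb R$ from $s$ with step density $K/(\pi r^2)$ until it leaves $(-s_0,s_0)$. The probability of leaving on the left, minus that of leaving on the right, solves the Euler–Lagrange equation $\xi=K*\xi/(\pi r^2)$ on $(-s_0,s_0)$. It is therefore the minimizer. Optional stopping gives $|\xi(s)+s/s_0|\le r/s_0$ on this interval. Hence, for $|s-s'|\le2r$,

$$|\xi(s)-\xi(s')|\lesssim r/\sigma,\qquad\text{and}\qquad|\xi(s)-\xi(s')|\lesssim|s-s'|/\sigma\ \text{ if } |s|,|s'|<s_0. \tag{10}$$

The second bound follows from the first, the convolution equation, and the fact that $K$ has total variation $4r$.

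To verify (4), note that for $|b|\le r$ the function $\xi(\cdot+b)-\xi$ has integral $-2b$ and support of length at most $\sigma$. Its squared integral is thus at least $4b^2/\sigma$. For the piecewise linear competitor, the squared integral is at most $4b^2/(\sigma-2r)$. Since $\int K(b)b^2\,db=\pi r^4/4$, $\int K^3/24=\pi r^4/8$ and $\omega\omega'\le(\omega^2+\omega'^2)/2$, we get

$$\frac{\pi r^4\theta^2}{2\sigma}\le E_{\rm h}\le\frac{\pi r^4\theta^2}{2(\sigma-2r)},\qquad \frac{\pi r^4}4(\sigma-2r)\le E_{\rm v}\le\frac{\pi r^4}8(2+\theta^2)\sigma .$$

These bounds give (4).

Let $\chi_0=1$ and $\chi_m(y)=\sqrt2\cos\pi my$. We define a family $\mathcal B$ of $O(M)$ *modes*. For each $m$ with $\pi m\le M$, it contains:

- the even mode $\psi=\chi_m(y)$, with $\mu_\psi=\pi^2m^2$;
- if $k\le M$, the odd mode $\psi=\xi(s)\chi_m(y)$, with $\mu_\psi=\pi^2m^2+k^2$.

When odd modes are present, $\theta\lesssim M\sigma\le\eta$. Put $\Pi g=\sum_{\psi\in\mathcal B}\langle g,\psi\rangle\psi$.

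**Lemma 2.** *For all $\psi,\psi'\in\mathcal B$ and all $g$:*

*(i) $\langle\psi,\psi'\rangle=\mathbf 1(\psi=\psi')+O(\eta)$;*

*(ii) $\|g-\Pi g\|+\max_{X_c}|Pg-\Pi g|\lesssim M^{-1/2}\|g\|_+$;*

*(iii) $\|(\mathcal L-\mu_\psi)\psi\|_-\lesssim M^{-4}$.*

*Proof (of Lemma 2).* Part (i) follows from (6) and (7), because $\xi=\varsigma$ outside the middle strip.

Normalize $\|g\|_+=1$, and write $\bar g=g_++\varsigma g_-$ with $g_\pm=(g_1\pm g_2)/2$. Let $g_\psi=\int g_+\chi_m$ for an even mode and $g_\psi=\int g_-\chi_m$ for an odd mode. By Lemma 1, (6) and (7),

$$\langle g,\psi\rangle=g_\psi+O(\eta). \tag{11}$$

By Cauchy–Schwarz and $\int\dot g_\pm^2\lesssim1$, the cosine series of $g_\pm$ beyond frequency $M$ is uniformly $O(M^{-1/2})$. If $k>M$, then $\int g_-^2\lesssim M^{-2}$, so $\sup g_-^2\le\int g_-^2+2\int|g_-\dot g_-|\lesssim M^{-1}$. Thus $|\bar g-\Pi g|\lesssim M^{-1/2}$ everywhere, except on the middle strip when $k\le M$. There the difference is $O(1)$, on a set of mass $O(\eta)$. Lemma 1 now gives (ii).

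For (iii), by (11) it suffices to show that $\langle g,\mathcal L\psi\rangle=\mu_\psi g_\psi+O(M^{-4})$.

*From the graph to the population.* By the choice of $T$,

$$\langle g,\mathcal L\psi\rangle=\frac1{2E_{\rm v}}\iint_{|\hat x-\hat x'|\le r}(1+O(\eta))\,\omega\omega'\,\Delta\tilde g\,\Delta\tilde\psi .$$

Every pair of points at distance at most $r$ satisfies

$$(\omega\vee\omega')|\Delta\psi|\lesssim Mr. \tag{12}$$

This is clear for even modes. For odd modes, $\Delta\xi=0$ if either point is in a cluster, and otherwise $\theta|\Delta\xi|\lesssim\theta r/\sigma\lesssim Mr$ by (10).

Drop the factor $1+O(\eta)$, replace $\tilde\psi$ by $\psi$, and replace the constraint by $|x-x'|\le r$. Also add the pairs for which $x$ is within distance $r$ of the mirror image of $x'$ in $y=0$ or $y=1$.

On pairs satisfying both the old and the new constraint, the integrand changes by $O(M\eta r)(\omega\wedge\omega')|\Delta\tilde g|$. This uses (10), (12) and the alignment of the cells with $s=\pm s_0$. All other pairs involved have $\big||x-x'|-r\big|\le\eta r$ or lie within $r$ of an end. They have measure $O(\eta\sigma r^2)$, and by (12) their integrand is $O(Mr)(\omega\wedge\omega')|\Delta\tilde g|$. By Cauchy–Schwarz, (9) and $E_{\rm v}\asymp\sigma r^4$, the total change is $O(M\sqrt\eta)=O(M^{-4})$.

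The new kernel is symmetric, and $\chi_m$ is even about both ends. Integrating out the vertical displacement, we obtain for an odd mode

$$\langle g,\mathcal L\psi\rangle=\frac1{E_{\rm v}}\int_{\mathcal X}\tilde g\,\chi_m(y)\big[J_{\rm v}(s)+J_{\rm h}(s)\big]+O(M^{-4}),$$

where

$$J_{\rm v}=\omega\Big[\frac{\pi^2m^2}{24}\,K^3*(\xi\omega)+O(M^4r^6)\Big],\qquad J_{\rm h}=\theta^2(\pi r^2\xi-K*\xi).$$

For an even mode the same holds with $\xi$ replaced by 1, so that $J_{\rm h}=0$.

*The vertical term.* Since $|J_{\rm v}|\lesssim\omega M^2r^4$, Lemma 1 lets us replace $\tilde g$ by $\bar g$ at a cost of $O(M^2\sqrt{\sigma\Lambda})$. By symmetry in $s$ and the definition of $E_{\rm v}$, the result is $\pi^2m^2g_\psi+O(M^2\eta)$.

*The horizontal term.* Here $k\le M$. The function $J_{\rm h}$ is odd and supported on the layers $\mathcal S=\{s_0\le|s|\le\sigma/2\}$. It satisfies $\int\varsigma J_{\rm h}\,ds=\int\xi J_{\rm h}\,ds=E_{\rm h}$ and $|J_{\rm h}|/E_{\rm v}\lesssim k^2/r$. With $\bar g$ in place of $\tilde g$, this term is exactly $k^2g_\psi$. It remains to bound $(k^2/r)\int_{\mathcal S}|\tilde g-\bar g|$.

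Compare each point of $\mathcal S$ with the nearest cluster cell in its row. The second integral in (9) and Lemma 1 give

$$\frac1r\int_{\mathcal S}(\tilde g-\bar g)^2\lesssim\frac{\sigma r}{\theta^2}+\sigma\Lambda\lesssim k^{-2}.$$

The points of $\mathcal S$ farther than $(1-3\eta)r$ from the clusters have area $O(\eta r)$. They therefore contribute $O(k\sqrt\eta)=O(M^{-4})$.

Let $\mathcal S'$ be the rest of $\mathcal S$. For $x\in\mathcal S'$, the ball $B(x,(1-\eta)r)$ meets a cluster in area at least $\pi\eta^2r^2$. Average over this intersection, and use the first integral in (9) and Lemma 1. This gives

$$\frac1r\int_{\mathcal S'}(\tilde g-\bar g)^2\lesssim\eta^{-2}\Big(\frac{\sigma r}\theta+\sigma\Lambda\Big).$$

Since $r/\theta\lesssim1/k$, the set $\mathcal S'$ contributes $O(M^2\eta^{-1}\sqrt{\sigma\Lambda})=O(M^{-4})$. $\square$

Let $\mathbf e_x=\mathbf 1_{\{x\}}/\varpi(x)$, so that $\langle\mathbf e_x,g\rangle=g(x)$ and $h_j(x,x')=\langle\mathbf e_x,W^j\mathbf e_{x'}\rangle$. The next theorem is a pointwise limit. Deriving such limits from resistance bounds is in the spirit of Croydon and Hambly [4].

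**Theorem 3.** *Let $F$ be 1-Lipschitz on $[0,\infty)$ with $|F(\mu)|\le1/(1+\mu)$. For $x,x'\in X_c$ with heights $y,y'$ and signs $\varsigma,\varsigma'$,*

$$\langle P\mathbf e_x,F(\mathcal L)P\mathbf e_{x'}\rangle=\sum_{m\ge0}\big[F(\pi^2m^2)+\varsigma\varsigma'F(\pi^2m^2+k^2)\big]\chi_m(y)\chi_m(y')+O(\Lambda^{-5}).$$

*Proof (of Theorem 3).* By duality, Lemmas 1 and 2(ii) give

$$\|P\mathbf e_x\|_-\lesssim1,\qquad \Big\|P\mathbf e_x-\sum_{\psi}\psi(x)\psi\Big\|_-\lesssim M^{-1/2}=\Lambda^{-5}.$$

The left side of the claim is therefore $\sum_{\psi,\psi'}\psi(x)\psi'(x')\langle\psi,F(\mathcal L)\psi'\rangle+O(\Lambda^{-5})$.

Since $\mu_\psi\le2M^2$, we have $\sqrt{1+\mu}\,|F(\mu)-F(\mu_\psi)|\lesssim M|\mu-\mu_\psi|$ for all $\mu\ge0$. By Lemma 2(iii), $\|F(\mathcal L)\psi-F(\mu_\psi)\psi\|\lesssim M^{-3}$. By Lemma 2(i), the double sum is then $\sum_\psi F(\mu_\psi)\psi(x)\psi(x')+O(1/M)$. The terms of the series that are missing from $\mathcal B$ also sum to $O(1/M)$. $\square$

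Let $0=\nu_1<\nu_2\le\cdots$ be the eigenvalues of $\mathcal L$, with orthonormal eigenfunctions $\phi_i$.

**Lemma 3.** *(i) If $\nu_i\le100$, then*
$$\phi_i=\sum_{|\mu_\psi-\nu_i|<1/M}\langle\phi_i,\psi\rangle\psi+o(1),$$
*both in $\|\cdot\|$ and uniformly on $X_c$. In particular, the sum is not empty.*

*(ii) Suppose $\mu_\psi\le50$ and $|\mu_\psi-\mu_{\psi'}|\ge\delta$ for all other modes $\psi'$. Then exactly one eigenvalue, counted with multiplicity, lies within $\delta/2$ of $\mu_\psi$. It equals $\mu_\psi+o(1)$, and its eigenfunction is $\pm\psi+o(1)$ uniformly on $X_c$.*

*Proof (of Lemma 3).* Lemma 2(iii) gives $|\nu_i-\mu_\psi|\,|\langle\phi_i,\psi\rangle|\lesssim M^{-4}$. Combine this with Lemma 2(ii) and $P\phi_i=(1-2\nu_i/T)\phi_i$ to get (i). For (ii), Lemma 2(iii) and $\|\psi\|=1+o(1)$ force an eigenvalue $\mu_\psi+o(1)$. By (i), every eigenfunction whose eigenvalue is within $\delta/2$ of $\mu_\psi$ is $\pm\psi+o(1)$. Two such functions cannot be orthogonal. $\square$

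The limits involve the Neumann heat kernel and Green function of $[0,1]$. These are $N_t(y,y')=\sum_me^{-\pi^2m^2t}\chi_m(y)\chi_m(y')$ and, for $a>-\pi^2$ with $a\ne0$,

$$G_a(y,y')=\sum_m\frac{\chi_m(y)\chi_m(y')}{a+\pi^2m^2}=\frac{\cosh(\sqrt a\,y)\cosh(\sqrt a\,(1-y'))}{\sqrt a\sinh\sqrt a}\qquad(y\le y'). \tag{13}$$

For $a>0$ we have $G_a=\int_0^\infty e^{-at}N_t\,dt$, and $G_a$ is 1-Lipschitz in each variable.

**Corollary 1.** *Let $v\in\mathcal C^{(1)}[X]$ and $a=\alpha T/(1-\alpha)$. Up to a positive factor independent of $x$, the PPR score of $x\in X_c\setminus\{v\}$ is*

$$G_a(y(v),y(x))+\varsigma(x)\,G_{a+k^2}(y(v),y(x))+o(1), \tag{14}$$

*and at $x=v$ it is at least this. The error is uniform for $a$ bounded away from zero, and is uniform over all $a>0$ if $k\ge2$.*

*Proof.* The score is $a\langle\mathbf e_v,R\mathbf e_x\rangle$ with $R=(a+\mathcal L)^{-1}$. For $\lambda=T/(T+2a)$,

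$$R=\frac{2\lambda}TI+\lambda^2\Big(\frac2TP+PRP\Big).$$

On $X_c$, the kernel of $P/T$ is $O(\mathrm{vol}(X)/(Td^2))=O(\sigma)$. Apply Theorem 3 to a multiple of $1/(a+\mu)$.

If $k\ge2$, use $1/(a+\max\{\mu,1\})$ instead. By Lemma 3, this change affects only the constant eigenfunction, so it shifts both sides by the same amount. $\square$

### 2.3 Crude bounds for short walks.

From now on, $t=j/T$. Let $h_j^\circ(x,x')=h_j(x,x')-2^{-j}\mathbf e_x(x')$, which discards the walk that never moves. The kernels $h_j^\circ(x,x')$ and $\langle\mathbf e_x,P\mathbf e_{x'}\rangle$, and the squared norms $\|P\mathbf e_x\|^2$, are all at most $\mathrm{vol}(X)/(\min\deg)^2\le e^{C\Lambda}$.

**Lemma 4.** *(i) If $z,x\in X$ and $|y(z)-y(x)|\ge D\ge4r$, then $h_j(z,x)\le\exp\{C\Lambda-cD^2/t\}$. Moreover $h_j(z,x)=0$ for $j<D/r$.*

*(ii) If $z\in X$, $w\in X_c$, $|y(z)-y(w)|\le r$ and $j\ge1/(r\Lambda)$, then*
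$$h_j(z,w)\ge\exp\{-C\Lambda^2-C\Lambda^4\sigma^2/t\}.$$

*Proof (of Lemma 4).* (i) We use Carne's formula [1]: $P^m=\mathbb E\,\mathsf T_{|S_m|}(P)$, where $S_m$ is simple random walk on $\mathbb Z$ and $\mathsf T_i$ are the Chebyshev polynomials. The supports of $P\mathbf e_z$ and $P\mathbf e_x$ are at graph distance at least $D/(2r)$, and $\|\mathsf T_i(P)\|\le1$. Hoeffding's inequality gives, for $m\le j$,

$$\langle P\mathbf e_z,P^mP\mathbf e_x\rangle\le2e^{-D^2/(8r^2j)}\,\|P\mathbf e_z\|\,\|P\mathbf e_x\|.$$

Now $W^j$ is a convex combination of $I,P,\dots,P^j$, and the first two contribute nothing. The last claim holds because a step changes the height by at most $r$.

(ii) We use a discrete form of Moser's logarithmic estimate [11]. Let $\tau$ be the time at which the lazy walk hits the cell $Q_w$ containing $w$. For $b\in(0,1]$ put $g(x)=\mathbb E_xe^{-b\tau}$. Then $g>0$ and $Wg\le e^bg$. Let $\gamma=\log g$, and let $\gamma_Q$ be its mean over the sample points of the cell $Q$.

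If $x\in Q$, and $Q'$ equals or touches $Q$, then $Wg(x)$ is at least $c\theta$ times the mean of $g$ over $Q'[X]$. By Jensen's inequality,

$$\gamma(x)\ge\gamma_{Q'}-C\Lambda. \tag{15}$$

For any function $\zeta$, multiply $Pg\le(1+4b)g$ by $\deg\cdot\,\zeta^2/g$ and sum over vertices. Rearranging gives

$$\sum_{\text{edges }xx'}\Big(\zeta(x)\sqrt{\tfrac{g(x')}{g(x)}}-\zeta(x')\sqrt{\tfrac{g(x)}{g(x')}}\Big)^2\le\sum_{\rm edges}(\Delta\zeta)^2+4b\sum_x\deg(x)\zeta(x)^2 .$$

An edge with $\zeta=1$ at both ends contributes at least $(\Delta\gamma)^2$ on the left.

Take a cell at distance $R\ge10r$ from the pair of lines $s=\pm\sigma/2$. Let $\zeta$ be a $(3/R)$-Lipschitz cutoff that equals 1 on the concentric square of half-side $R/3$ and vanishes outside the one of half-side $2R/3$. All degrees on its support are $\asymp\omega d$, so the right side is $\lesssim(\omega d)^2(1+bR^2/r^2)$. Hence the sum of $(\gamma_Q-\gamma_{Q'})^2$ over touching cells in the inner square is $\lesssim1+bR^2/r^2$. By the grid inequality, $\gamma_Q$ varies there by at most $C\sqrt\Lambda\,(1+\sigma\sqrt b/r)$.

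Each such square lets us move a fixed fraction of the distance to the two lines. So the cell of $z$ is joined to $Q_w$, where $\gamma=0$, by $O(\Lambda)$ squares and $O(1)$ steps of type (15). Thus

$$\gamma(z)\ge-C\Lambda^2(1+\sigma\sqrt b/r).$$

Choose $b$ by $bj=C'(\Lambda^2+\Lambda^4\sigma^2/(r^2j))$, with $C'$ a large constant. Then $b=o(1)$, and $\gamma(z)\ge-bj/2$ by the arithmetic-geometric mean inequality. Consequently

$$\Pr\nolimits_z(\tau\le j-2)\ge g(z)-e^{-b(j-2)}\ge\tfrac12e^{-bj/2}.$$

Finally, put $\varphi=\mathbf 1_{Q_w}/\varpi(Q_w[X])$. Every $x\in Q_w[X]$ satisfies $W\mathbf e_x\ge c\varphi$. Since $W$ is positive semidefinite and fixes constants, for $i\ge2$ we have

$$h_i(x,w)\ge c^2\langle\varphi,W^{i-2}\varphi\rangle\ge c^2\langle\varphi,1\rangle^2=c^2.$$

The strong Markov property at $\tau$ finishes the proof. $\square$

### 2.4 Comparison of landing probabilities.

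**Lemma 5.** *(i) For $x,x'\in X_c$ and $t\ge\Lambda^{-4}$,*

$$h^\circ_j(x,x')=N_t(y,y')\big(1+\varsigma\varsigma'e^{-k^2t}\big)+O\big((t+1/t)\Lambda^{-5}\big). \tag{16}$$

*(ii) For $\Lambda^{-3}\le t\le1$, (16) also holds for $x$ in the middle strip, with $\varsigma$ replaced by some number in $[-1,1]$.*

*(iii) For $x,x'\in X_c$, $t\ge1$ and $0<\nu_*\le100$,*

$$h_j^\circ(x,x')=\sum_{\nu_i<\nu_*}(1-\nu_i/T)^j\phi_i(x)\phi_i(x')+O(e^{-\nu_*t}). \tag{17}$$

*Proof (of Lemma 5).* Write $W^j=2^{-j}(I+jP)+PF_j(\mathcal L)P$, where

$$F_j(\mu)=\lambda^{-2}\Big[\Big(\frac{1+\lambda}2\Big)^j-2^{-j}(1+j\lambda)\Big],\qquad\lambda=1-2\mu/T.$$

Here $j\gtrsim\Lambda^{996}$, so $e^{C\Lambda}j^2e^{-j/4}\le e^{-j/10}$. In particular, the kernel of $j2^{-j}P$ is at most $e^{-j/10}$.

For $T/4\le\mu\le T$, Taylor's theorem in $\lambda$ gives $|F_j(\mu)|\le j^2(3/4)^j$. For $\mu\le T/4$, we have $F_j(\mu)=(1+O(\mu/T))(1-\mu/T)^j+O(j2^{-j})$. So on $[0,T]$,

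$$(1+\mu)|F_j(\mu)-e^{-\mu t}|\lesssim\frac{1+t^{-2}}T,\qquad(1+\mu)|F_j(\mu)|\lesssim(1+\mu)e^{-\mu t}+e^{-j/10}.$$

Recall that $\sum_i(P\phi_i(x))^2/(1+\nu_i)=\|P\mathbf e_x\|_-^2\lesssim1$. The first bound, with Theorem 3 applied to a multiple of $e^{-\mu t}$, gives (i). Expanding in eigenfunctions and applying the second bound to the terms with $\nu_i\ge\nu_*$ gives (iii).

For (ii), let $Z$ be the lazy walk from $x$, let $\tau$ be its hitting time of $X_c$, and put $J=\lceil\Lambda^{-40}T\rceil$. If $g$ vanishes on $X_c$, then $\bar g=0$, and Lemma 1 gives $\|g\|^2\lesssim\sigma\Lambda\mathcal E$. So the walk killed on $X_c$ has operator norm at most $1-c/(T\sigma\Lambda)$. Conditioning on the first move,

$$\Pr(\tau>J)\le2^{-\lfloor J/2\rfloor}+\|P\mathbf e_x\|\,e^{-cJ/(T\sigma\Lambda)}\le e^{-\Lambda^2}.$$

By Lemma 4(i) and a union bound, the height moves by more than $\Lambda^{-15}$ within $J$ steps with probability at most $e^{-\Lambda^2}$.

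With $\tau'=\tau\wedge J$, we have $h_j(x,x')=\mathbb E\,h_{j-\tau'}(Z_{\tau'},x')$. Replacing $h$ by $h^\circ$ on the right costs at most $2^{J-j}\sum_{i\le J}h_i(x,x')\le e^{-\Lambda^2}$. The two exceptional events cost at most $e^{C\Lambda-\Lambda^2}$. Outside them, apply (i). The main term of (16) has derivatives $O(t^{-2})$ in $t$ and $y$, so the shifts in time and height cost $O(\Lambda^{-9})$. $\square$

In the next two lemmas, $v,w,u\in X_c$ satisfy

$$y(v)\le y(w)\le y(u)-\delta. \tag{18}$$

**Lemma 6 (Short walks).** *Let $k\ge1$. There are $t_0,a_0>0$, depending only on $\delta$, such that under (18):*

*(i) $h_j(v,w)\ge h_j(v,u)$ for all $t\le t_0$;*

*(ii) the PPR score of $w$ is at least that of $u$ whenever $\alpha T/(1-\alpha)\ge a_0$.*

*Proof (of Lemma 6).* Let $\tau$ be the first time the walk from $v$ has height at least $y(w)$. It can visit neither $u$ nor $w$ earlier, so

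$$h_j(v,x)=\mathbb E\big[h_{j-\tau}(Z_\tau,x);\ \tau\le j\big],\qquad x\in\{u,w\}.$$

It therefore suffices to prove both claims with $v$ replaced by an arbitrary $z\in X$ with $|y(z)-y(w)|\le r$.

If $j<1/(r\Lambda)$, then $h_j(z,u)=0$. If $j\ge1/(r\Lambda)$ and $t\le\Lambda^{-3}$, the lower bound of Lemma 4 for $w$ exceeds its upper bound for $u$. For $\Lambda^{-3}\le t\le1$, the error in Lemma 5 is $O(\Lambda^{-2})=o(\sqrt t)$. Since $1-e^{-k^2t}\ge t/2$, the Gaussian bounds on $N_t$ give

$$h_j(z,w)\ge c\sqrt t,\qquad h_j(z,u)\le Ct^{-1/2}e^{-c\delta^2/t}+o(\sqrt t).$$

For $t_0$ small, we get $h_j(z,w)-h_j(z,u)\gtrsim\sqrt t$ on $[\Lambda^{-3},t_0]$. This proves (i).

For (ii), put $j_0=\lfloor t_0T\rfloor$. Lemma 5 gives $h^\circ_{j_0}(\cdot,u)\le C_\delta$ on $X$. By the Markov property, $h_j(z,u)\le C_\delta+2^{-j_0}h_{j-j_0}(z,u)\le C_\delta+1$ for $j\ge j_0$. Keeping only the positive terms with $t_0/4\le t\le t_0/2$, we find

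$$\sum_j(1-\alpha)^j\big(h_j(z,w)-h_j(z,u)\big)\ge c_\delta T(1-\alpha)^{t_0T/2}-\frac{C_\delta}\alpha(1-\alpha)^{t_0T}.$$

This is nonnegative once $\alpha T$ is large, and our assumption gives $\alpha T\ge\min\{a_0,T\}/2$. $\square$

Suppose now that $k\ge\pi+\delta$. By Lemma 3 we may take $\phi_2=\sqrt2\cos\pi y+o(1)$ on $X_c$. Reflecting $y$ and changing the sign of $\phi_2$ if necessary, we may also assume

$$\phi_2(v)\ge0,\qquad\text{and hence}\qquad y(v)=\ell(v)+o(1). \tag{19}$$

**Lemma 7 (Long walks).** *Assume $k\ge\pi+\delta$, (18) and (19). If $y(v)\le1/2-\delta/4$ or $k\ge2\pi+\delta$, then $h_j(v,w)\ge h_j(v,u)$ for all $t\ge t_1$, where $t_1$ depends only on $\delta$.*

*Proof (of Lemma 7).* Since $u\neq v$, it suffices to compare the values of $h_j^\circ$.

**Case 1.** Let $y(v)\le1/2-\delta/4$. Then $\phi_2(v)(\phi_2(w)-\phi_2(u))\ge c_\delta$. By (17) with $\nu_*=\pi^2+\delta$,

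$$h_j(v,w)-h_j(v,u)\ge c_\delta e^{-(\pi^2+\delta/2)t}-Ce^{-(\pi^2+\delta)t}.$$

This is positive for large $t$.

**Case 2.** Let $y(v)>1/2-\delta/4$ and $k\ge2\pi+\delta$. Use (17) with $\nu_*=4\pi^2+\delta$. The term of $\phi_2$ is nonnegative by (19). By Lemma 3, the only other nonconstant term is that of $\phi_3=\pm\sqrt2\cos2\pi y+o(1)$. Its coefficient is

$$4\cos(2\pi y(v))\,\sin\big(\pi(y(u)+y(w))\big)\,\sin\big(\pi(y(u)-y(w))\big)+o(1)\ge c_\delta,$$

because $1+\delta/2\le y(u)+y(w)\le2-\delta$ and $y(v)$ is near $1/2$. We conclude as in Case 1. $\square$

### 2.5 Thresholds of the limit.

For $a>0$, formula (13) gives

$$\Gamma(a,k):=(G_a+G_{a+k^2})(0,1)-(G_a-G_{a+k^2})(0,0)=\frac{\coth(\frac12\sqrt{a+k^2})}{\sqrt{a+k^2}}-\frac{\tanh(\frac12\sqrt a)}{\sqrt a}.$$

This extends continuously to $a=0$ and is strictly decreasing in $k$.

**Lemma 8.** *Let $t>0$, $q=e^{-\pi^2t}$ and $0\le y_0\le1/2$.*

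*(i) $N_t(y_0,\cdot)$ is strictly decreasing on $[y_0,1]$.*

*(ii) For all $y,y'$, we have $N_t(0,1)\le N_t(y,y')\le N_t(0,0)$ and $N_t(\frac12,y)=N_{4t}(0,|2y-1|)$. Also $N_t(y_0,y_0)\ge N_{4t}(0,0)$ and $N_t(y_0,1)\le N_{4t}(0,1)$.*

*(iii) If $y_0\le1/4$, then $N_t(y_0,y_0)\ge1+q$ and $N_t(y_0,1)\le1-q$.*

*(iv) $\Gamma(0,k)>0$ for $k<k_*$, and $\Gamma(a,k)<0$ for all $a\ge0$ when $k>k_*$.*

*Proof (of Lemma 8).* We have $N_t(y,y')=\Theta(y-y')+\Theta(y+y')$, where by Jacobi's triple product

$$2\Theta(y)=1+2\sum_{m\ge1}q^{m^2}\cos\pi my=\prod_{m\ge1}(1-q^{2m})(1+2q^{2m-1}\cos\pi y+q^{4m-2}).$$

Thus $\Theta$ is even, 2-periodic and decreasing on $[0,1]$. This gives the first claim of (ii), and the second is read off from the series. For the last two, compare $N_t(y_0,y_0)=\Theta(0)+\Theta(2y_0)$ and $N_t(y_0,1)=2\Theta(1-y_0)$ with their values at $y_0=1/2$.

For (i), the Dirichlet heat kernel $D_t(y_0,y)=\Theta(y-y_0)-\Theta(y+y_0)$ satisfies $\partial_{y_0}D_t=-\partial_yN_t$. Fix $0<y_0<y<1$. The function $D_t(y_0+b,y)-D_t(y_0-b,y)$ solves the heat equation on $0\le b\le y_0$. It vanishes at $b=0$, is nonnegative at $b=y_0$, and has nonnegative initial data. So it is nonnegative, and differentiating at $b=0$ gives $\partial_yN_t(y_0,y)\le0$. The case $y_0=0$ follows by continuity. The decrease is strict because $N_t(y_0,\cdot)$ is analytic and nonconstant.

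For (iii), we have $N_t(y_0,y_0)\ge1+2q\cos^2\pi y_0\ge1+q$. At $y=3/4$ all factors in the product are at most 1, so

$$N_t(y_0,1)\le2\Theta(3/4)\le(1-q)\cdot(1+q)(1-\sqrt2q+q^2)(1-q^4).$$

For $q\le0.8$, we have $(1+q)(1-\sqrt2q+q^2)=1-q\big[(\sqrt2-1)(1+q)-q^2\big]\le1$. For $q\ge0.8$, the last three factors are at most $2$, $0.6$ and $0.6$.

For (iv), the first claim follows from $\Gamma(0,k_*)=0$. Put

$$A(b)=\sqrt b\tanh\sqrt b,\qquad B(b)=\sqrt b\coth\sqrt b,\qquad b_*=k_*^2/4.$$

It suffices to show that $\Gamma(4b,k_*)\le0$, which is equivalent to $H(b):=A(b+b_*)-B(b)\ge0$. Both $A$ and $B$ solve $Y'=\frac12-(Y^2-Y)/(2b)$. We have $H(0)=0$ and $H'(0)=\frac12-\frac13>0$. At a first positive zero of $H$, the common value $Y=B(b)$ would exceed 1, giving

$$H'(b)=\frac{Y^2-Y}2\Big(\frac1b-\frac1{b+b_*}\Big)>0.$$

This is impossible. $\square$

### 2.6 Conclusion.

*Proof (of Theorem 1).* Write $y_0=y(v)$. Throughout, $u\in\mathcal C^{(1)}[X]$ and $w\in\mathcal C^{(2)}[X]$.

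(a) Arrange (19). For pairs satisfying (18), Lemmas 6 and 7 handle all $t\notin[t_0,t_1]$. On $[t_0,t_1]$, Lemma 5 gives

$$h_j(v,w)-h_j(v,u)=N_t(y_0,y(w))(1-e^{-k^2t})-N_t(y_0,y(u))(1+e^{-k^2t})+o(1). \tag{20}$$

The main term increases with $k$. Evaluate it at $y(w)=y_0$ and $y(u)=1$. By Lemma 8(iii), it is at least $2(e^{-\pi^2t}-e^{-k^2t})$ if $y_0\le1/4$. By Lemma 8(ii) and (iii), it is at least $2(e^{-4\pi^2t}-e^{-k^2t})$ if $y_0\le1/2$.

Under either hypothesis of the first claim, it is thus bounded below on $[t_0,t_1]$ by a positive constant depending only on $\delta$. By uniform continuity there is $\kappa=\kappa(\delta)\in(0,1/10)$ such that every $w$ with height in $[y_0,y_0+\kappa]$ dominates every $u$ with height in $[1-\kappa,1]$. A monotone set must omit all these $u$ or contain all these $w$. By (7), its error is at least $\kappa-o(1)$.

For the second claim, Lemma 8(i) and compactness give $N_t(y_0,y(w))-N_t(y_0,y(u))\ge c_\delta$ on $[t_0,t_1]$, for all pairs satisfying (18). Since $t_0$ and $t_1$ do not depend on $k$, (20) is positive once $k\ge C_\delta$. So $w$ dominates $u$ for all such pairs.

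Let $y^*$ be the maximum of $y_0$ and the heights of the points of $S\cap\mathcal C^{(1)}[X]$. Then $S$ omits $\mathcal C^{(1)}[X]$ above $y^*$, and contains $\mathcal C^{(2)}[X]$ at heights in $[y_0,y^*-\delta]$. These mistakes, all at heights at least $y_0$, contribute at least $1-y_0-\delta-o(1)$ to the error. Running the argument with $\delta/2$ gives the claim.

(b) Reflect so that $y_0=\ell(v)$, and put $a=\alpha T/(1-\alpha)$. For $a\ge a_0$, Lemma 6(ii) shows that $w$ scores at least as high as $u$ under (18). So let $a\le a_0$.

At $y(w)=y_0$ and $y(u)=1$, the main term of (14) for $w$ minus that for $u$ equals $-\Gamma(a,k)$ if $y_0=0$. By Lemma 8(ii), it is at least $-\frac14\Gamma(a/4,k/2)$ for every $y_0\le1/2$. By Lemma 8(iv) and compactness of $[0,a_0]$, these two quantities are at least $c_\delta$ when $k\ge k_*+\delta$ and $k\ge2k_*+\delta$, respectively. The Green functions are 1-Lipschitz, so the inequality survives small changes in all three heights. The first claim now follows as in (a).

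For the second claim, (13) gives, under (18),

$$G_a(y_0,y(w))-G_a(y_0,y(u))\ge\frac{\delta^2\sqrt a}{2\sinh\sqrt a}\ge c_\delta,\qquad G_{a+k^2}\lesssim\frac1k .$$

So for $k\ge C_\delta$ and every $\alpha$, (18) implies that $w$ scores at least as high as $u$. This did not use $y_0\le1/2$, so the counting argument of (a) applies both above and below the seed. The error is at least $(1-y_0-\delta)+(y_0-\delta)-o(1)$. Now replace $\delta$ by $\delta/3$.

(c) By Lemma 3, $\phi_2=\pm\sqrt2\cos\pi y+o(1)$ on $X_c$. Apart from a set of heights of length $o(1)$, a superlevel set selects the same interval of heights from both clusters. By (7), its error is at least $1-o(1)$. $\square$

*Proof (of Theorem 2).* Reflect so that $y_0=y(v)=\ell(v)$.

(a) For $t\ge1$, we have $N_t(y_0,y)=1+O(|\cos\pi y_0|e^{-\pi^2t}+e^{-4\pi^2t})$. By (16), the minimum score on $\mathcal C^{(1)}[X]$ exceeds the maximum on $\mathcal C^{(2)}[X]$ by at least

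$$2e^{-k^2t}-C\big(|\cos\pi y_0|e^{-\pi^2t}+e^{-4\pi^2t}\big)-o(1).$$

Choose $t_\delta$ large and then $c_\delta$ small.

(b) By (14) and Lemma 8(ii), the corresponding gap is at least $\Gamma(a,k)-o(1)$. It is also at least $\frac14\Gamma(a/4,k/2)-4|y_0-\frac12|-o(1)$. By Lemma 8(iv), we may choose $a_\delta$ small and then $c_\delta$ small so that the relevant bound is positive.

(c) Lemma 2 and the Rayleigh principle, applied to $\xi$, give $\nu_2\le k^2+o(1)$. The only modes that can appear for $\phi_2$ in Lemma 3(i) are then $1$ and $\xi$. Since $\phi_2\perp1$, we get $\phi_2=\pm\varsigma+o(1)$ on $X_c$.

(d) Put $\beta=\pi/(2(1-y_0))$, so that $\pi/2\le\beta\le\pi/(1+2\delta)$. By (13),

$$G_{-\beta^2}(y_0,y)=-\frac{\cos(\beta\min\{y,y_0\})\,\cos(\beta(1-\max\{y,y_0\}))}{\beta\sin\beta}.$$

This vanishes for $y\le y_0$ and is nonpositive for $y\ge y_0$. Also $G_{k^2-\beta^2}\ge\kappa$ everywhere, for some $\kappa=\kappa(\delta)>0$.

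Take the weights $b_j=e^{\beta^2t}/T$ for $1/L\le t\le L$, and $b_j=0$ otherwise. As $L\to\infty$, uniformly in the allowed parameters,

$$\int_{1/L}^Le^{\beta^2t}(N_t-1)\,dt\to G_{-\beta^2}+\beta^{-2},\qquad\int_{1/L}^Le^{(\beta^2-k^2)t}N_t\,dt\to G_{k^2-\beta^2}.$$

Fix $L=L(\delta)$ large. By (16), the score on $X_c$ is a constant plus $G_{-\beta^2}+\varsigma G_{k^2-\beta^2}$, up to an error less than $\kappa/2$ and a nonnegative extra term at $v$. The sweep cut at that constant contains $\mathcal C^{(1)}[X]$ below height $y_0$, and no point of $\mathcal C^{(2)}[X]$. By (7), its error is at most $1-y_0+o(1)$. $\square$

## 3 Concentration Inequalities.

The sample entered the proof only through the subcell counts of Section 2.1.

**Lemma 9.** *Under (5), with probability at least $1-\exp\{-n\epsilon r^2/(\rho\sigma\Lambda^{401})\}$, every subcell $q$ contains between $(1-\eta)n\mathbb P(q)$ and $(1+\eta)n\mathbb P(q)$ sample points.*

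*Proof (of Lemma 9).* There are at most $e^{C\Lambda}$ subcells. Each count is binomial with mean at least $c\eta^2\theta d$, where $\theta d=n\epsilon r^2/(\rho\sigma)\ge\Lambda^{500}$. By Bernstein's inequality and a union bound, the failure probability is at most $2\exp\{C\Lambda-c\eta^4\theta d\}$. Since $\eta^4\asymp\Lambda^{-400}$, this is at most $\exp\{-\theta d/\Lambda^{401}\}$ when $\Lambda$ is large. $\square$
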